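# Connectivity Queries Can Reveal Any Log-Space Function of the Failures, and Nothing Else

Claude

*Autonomous unpublished manuscript*

**Abstract.** What kinds of knowledge about failed links can a sample of serviced nodes carry? Rodríguez et al. observed that such connectivity probes expose some failures and miss others. We show that far more is possible. For every randomized function $f$ computable in logarithmic space, there is an undirected network of polynomial size whose connectivity probes reveal $f$ of the states of $n$ marked links and nothing else about them, up to any inverse-polynomial error. The network has one supply node, all links fail independently with the same prescribed probability, and point probes on the unmarked links add nothing. Two consequences follow. If log-space one-way functions exist, the probes can determine every marked failure and still be almost useless to every polynomial-time algorithm. Also, posterior sampling on typical disasters is tractable for all networks if and only if all cubic maps over $\mathbb F_2$ can be efficiently inverted on random inputs.

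## I. Introduction

**Motivation.** Rodríguez et al. [1] study an operator who must locate failed links after a disaster. The operator has *connectivity probes*, a sample of the demand nodes that still receive service, and *point probes*, a sample of the failed links. They call a failure undiscoverable if it does not affect service. They state a worst-case hardness bound for their minimum description length (MDL) objective, yet their greedy algorithm does well on simulated disasters.

Could there be a third kind of failure, one that the probes determine but no efficient algorithm can find, even when the disaster is drawn from the known model? Worst-case hardness does not decide this, because hard probe sets may almost never occur. We answer a more general question: *which pieces of information about the failures can the probes amount to?*

**Why might one expect a narrow answer?** Service is monotone in the link states, and it flows both ways along a link. Suppose a subnetwork joins a node $t$ to input $a$ with probability $\alpha$ and to input $b$ with probability $\beta$. It joins $t$ to at least one input with probability
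$$\alpha+\beta-\Pr(t,a,b\text{ are all joined}).$$
Unless the subnetwork is likely to short its inputs together, each node's probability of service is therefore nearly additive in them. This rules out ordinary AND and OR gates with reusable inputs.

We find the missing nonlinearity in a statistic of many nodes. Attach $a$ and $b$ to a slightly subcritical random graph on $N$ labelled nodes. Each input can reach many more than $\sqrt N$ nodes while the two clusters stay disjoint. Clusters of that size in *different* copies of the graph share many labels, by the birthday paradox. An observer who sees many copies superimposed can count the missing collisions. This tells the observer how many copies had both inputs serviced, but not which ones.

**Contributions.**

1. *Universality.* Every log-space report on the failures is realized by the probes of some network (Theorem 1). This needs no complexity assumption.
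2. *Determined but hidden failures.* Under a standard cryptographic assumption, the third kind of failure exists (Theorem 2).
3. *Complexity on typical disasters.* Posterior sampling is equivalent to inverting cubic maps (Theorem 3).

We know of no earlier average-case hardness theorem for this model.

## II. Preliminaries

### A. Context and Setup

As in [1], an undirected graph $G(V,E)$ has supply, demand and transshipment nodes $V_S,V_D,V_T$. A set $I\subseteq E$ of links fails. The serviced set $\mathcal S$ consists of the demand nodes joined to a supply node in $G\setminus I$. We follow the formal model of [1], without the limit on path length used in its experiments.

Each node of $\mathcal S$ enters the connectivity probe set $Q_c$ with probability $\gamma_c$. Each link of $I$ enters the point probe set $Q_I$ with probability $\gamma_I$. These choices are independent.

### B. Failure Model

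A scenario $o$ is drawn from a known prior, and links then fail independently with probabilities $F(e\mid o)$. All probabilities are rational.

Throughout, fix any
$$q\in(0,1),\qquad \gamma_c\in(0,1],\qquad \gamma_I\in[0,1).$$
A network is *uniform* if it has these sampling rates, one supply node $s$, one scenario, and failure probability $q$ on every link. Constants and polynomials may depend on $q,\gamma_c,\gamma_I$.

We write $X\approx_\varepsilon Y$ if the total variation distance between the laws of $X$ and $Y$ is at most $\varepsilon$. Randomized algorithms may toss coins of rational bias.

### C. Reports and Encodings

A *report* is a function $f(x,r)$ of a string $x\in\{0,1\}^n$ and a string $r$ of fair random bits, specified by one deterministic branching program per output bit. Its size $|f|$ is the length of this description. Every log-space function has such programs of polynomial size.

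A random string depending on $w$ *encodes* $f(w)$ if two conditions hold. First, $f(w)$ can always be recovered from the string in polynomial time. Second, for every $w$, the law of the string can be sampled exactly in polynomial time from $f(w)$ alone.

We use three published results. Security always means security against polynomial-size circuits.

- **Fact 1** [2], [3]. Given branching programs for $f(w)$, one can construct in polynomial time a vector $\hat f(w,\rho)$ of polynomials of degree at most 3 over $\mathbb F_2$ that encodes $f(w)$ when $\rho$ is uniform.
- **Fact 2** [3], [4]. If some one-way function is computable in logarithmic space, then there is a pseudorandom generator in $\mathrm{NC}^0$, that is, one whose output bits each depend on $O(1)$ seed bits.
- **Fact 3** [5]. Undirected connectivity is decidable in logarithmic space.

The hypothesis of Fact 2 follows, for example, from the standard assumption that factoring is hard [3].

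## III. Formulation and Approach

### A. Realizing a Report

Mark links $e_1,\dots,e_n$, and let $x_i=1$ if $e_i$ survives and $x_i=0$ otherwise. A point probe on a marked link reveals its state, and no design can prevent this. We therefore set these probes aside and write
$$Q=\big(Q_c,\;Q_I\setminus\{e_1,\dots,e_n\}\big).$$
Given $x$, the probes set aside are independent of $Q$.

**Formal Problem Statement.**

**Problem 1.** *Given a report $f$ and $\varepsilon\in(0,1)$, construct a network with $n$ marked links, deterministic algorithms* Read *and* Dec, *and a randomized algorithm* Sim *with the following properties. Conditioned on any value of $x$, and with $r=\mathrm{Read}(I)$,*
$$\Pr\big(\mathrm{Dec}(Q_c)\neq f(x,r)\big)\le\varepsilon,\tag{1}$$
$$(r,Q)\approx_\varepsilon\big(r^*,\mathrm{Sim}(f(x,r^*))\big),\qquad r^*\text{ uniform}.\tag{2}$$

Thus the disaster supplies the random bits of the report. By (1), the probes contain the report. By (2), anyone who knows the report could have fabricated the probes.

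**Theorem 1.** *Problem 1 always has a solution with a uniform network. The construction and the three algorithms run in time polynomial in $|f|/\varepsilon$.*

We first reduce $f$ to quadratic polynomials. We then build a subnetwork that reveals the value of one such polynomial. Finally, we equalize the failure probabilities and neutralize the point probes. Until that last step, links may have different survival probabilities and only $Q_c$ is observed.

### B. Reduction to Quadratic Polynomials

A *core* is a tree rooted at $s$ whose other nodes are transshipment nodes. For a core node $a$, let $z_a$ indicate that all links on the tree path from $s$ to $a$ survive. In particular, $z_s=1$. A *fair leaf* is a node attached to $s$ by a link that survives with probability $1/2$.

The next lemma uses the familiar device of correlated random bits $u,v,uv$ [6], [7]. A path of three links can supply them.

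**Lemma 1.** *In polynomial time one can construct a core and polynomials $P_1,\dots,P_m$ over $\mathbb F_2$ such that:*

- *the bits of $x$ and $r$ are states of links at the root;*
- *each $P_j$ is a sum of products $z_az_b$, with $a=b$ allowed;*
- *$(P_1(z),\dots,P_m(z))$ encodes $f(x,r)$, with the remaining core links as randomness.*

*Proof.* Take $\hat f(x,r,\rho)$ from Fact 1. Attach a leaf to $s$ by each marked link, and add a fair leaf for each bit of $r$ and $\rho$.

Suppose one polynomial is $P=abc+P'$, where $abc$ is a cubic monomial. Add fair leaves with states $\alpha,\beta$. Also add a path from $s$ whose three links survive with probabilities $3/4$, $2/3$, $1/2$, in that order. The states $(g_1,g_2,g_3)$ of its nodes are uniform on $\{000,100,110,111\}$. Hence
$$u=g_1+g_2+g_3,\qquad v=g_2$$
are independent fair bits, and $uv=g_3$. Replace $P$ by
$$y_1=a+u,\quad y_2=bc+\alpha,\quad y_3=b+v,\quad y_4=uc+\beta,$$
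$$y_5=P'+(a+u)\alpha+(b+v)\beta+g_3c.$$

For any values of the old variables, $(y_1,\dots,y_4)$ is uniform. Expanding gives
$$y_5=P+y_1y_2+y_3y_4.$$
So the five values determine $P$ and can be sampled from $P$. The replacement removes one cubic monomial and creates none.

Repeat until no cubic monomial remains. Constant and linear terms are written as products using $z_s=1$. ∎

### C. The Meter

Let $R$ be a sufficiently large integer. Table I lists the parameters. Note that $\sigma^2/N=R^3$.

**Table I: Parameters of a meter**

| Symbol | Value | Meaning |
|---|---|---|
| $N$ | $R^{27}$ | Nodes in a pool |
| $\sigma$ | $R^{15}$ | Typical number of pool nodes reached from a port |
| $\theta$ | $R^{-5}$ | Distance from criticality |
| $p$ | $(1-\theta)/N$ | Survival probability inside a pool |
| $h$ | $\theta\sigma/N$ | Survival probability between a port and its pool |
| $\eta$ | $N^{-4}$ | Survival probability between a pool and a demand node |

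A *meter* has $M\le R$ *slots*. Each slot names one or two core nodes, and may name the same node twice. The meter consists of three parts.

- **Pools.** Slot $i$ has a clique on nodes $(i,1),\dots,(i,N)$, whose links survive with probability $p$.
- **Ports.** Each name in slot $i$ has its own node, called a port. The port is joined to the named core node by a link that never fails. It is joined to every node of pool $i$ by a link that survives with probability $h$.
- **Counters.** For each $j\le N$, counter $j$ consists of $N^6$ demand nodes. Each is joined to $(1,j),\dots,(M,j)$ by links that survive with probability $\eta$.

Ports and pool nodes are transshipment nodes.

A port is *live* if its core node $a$ has $z_a=1$. The *load* $\lambda_i\in\{0,1,2\}$ is the number of live ports of slot $i$. Let $L_1$ and $L_2$ be the numbers of slots with loads 1 and 2.

Let $X_i$ be the set of labels $j$ such that a surviving path leads from a live port of slot $i$ to $(i,j)$ through pool $i$ only. A demand node of counter $j$ is *lit* if it has a surviving link to some $(i,j)$ with $j\in X_i$. The *ideal probes* are obtained by sampling the lit demand nodes at rate $\gamma_c$, with the same coins as for $Q_c$.

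Call a meter *clean* if no two ports of a slot are joined by a surviving path through its pool, and no demand node has two surviving links.

**Lemma 2.** *A meter is clean with probability $1-O(1/R)$. If all meters attached to a core are clean, then $Q_c$ is the set of ideal probes.*

*Proof.* The expected number of surviving paths between two given ports through their pool is at most
$$\sum_{\ell\ge1}N^\ell p^{\ell-1}h^2=\frac{Nh^2}{\theta}=\frac{\theta\sigma^2}{N}=R^{-2},$$
and there are at most $R$ slots. The expected number of demand nodes with two surviving links is at most $N^7M^2\eta^2=M^2/N$. This proves the first claim.

Every lit demand node is serviced. Conversely, suppose all meters are clean, and take a simple surviving path from $s$ to a demand node. It has no demand node in its interior. It runs along the core, leaves through a live port and enters that port's pool. It cannot exit through the same port, because it is simple, or through the other port, because the meter is clean. So it ends at a lit node. ∎

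**Lemma 3.** *Given the core states, each slot satisfies*
$$\big|\,|X_i|-\lambda_i\sigma\,\big|\le\sigma/R^2\tag{3}$$
*except with probability $e^{-\Omega(R)}$.*

*Proof.* Write $\lambda=\lambda_i$. If $\lambda=0$, then $X_i$ is empty. Otherwise we use the standard exploration of a random graph [8].

Give each pool node an independent sequence of coins. Coin 0 succeeds with probability $1-(1-h)^\lambda$ and decides whether the node has a surviving link to a live port. Later coins succeed with probability $p$. At step $t\ge1$, process one reached but unprocessed node. Coin $t$ of each unreached node decides its link to the node being processed.

Let $A(t)$ count the nodes with a success among coins $0,\dots,t$. Then
$$|X_i|=\min\{t\ge0:A(t)\le t\},$$
and $A(t)$ is binomial with mean $\mu(t)=N\big(1-(1-h)^\lambda(1-p)^t\big)$.

For $t\le3\sigma$, put $y=\lambda h+tp\le4\sigma/N$. The Bonferroni inequalities give $y-y^2/2\le\mu(t)/N\le y$. Therefore
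$$\theta(\lambda\sigma-t)-8R^3\;\le\;\mu(t)-t\;\le\;\theta(\lambda\sigma-t).$$

Since $\mu(t)\le4R^{15}$, Bernstein's inequality gives
$$\Pr\big(|A(t)-\mu(t)|>R^8/2\big)\le2e^{-R/36}.$$
By a union bound, with probability $1-e^{-\Omega(R)}$ no such deviation occurs for any $t\le3\sigma$.

Now $\theta\sigma/R^2=R^8$. On this event, $A(t)>t$ for all $t\le\lambda\sigma-\sigma/R^2$, and $A(t)<t$ at $t=\lambda\sigma+\sigma/R^2$. This proves (3). ∎

### D. Reading the Meter

> **Algorithm 1: CountCollisions**
>
> **Input:** the probes of one meter.
>
> 1. For each $j$, let $Y_j$ be the number of probes in counter $j$ divided by $\gamma_cN^2$, rounded to the nearest integer.
> 2. Set $T=\sum_jY_j$ and $W=\sum_jY_j(Y_j-1)$.
> 3. Set $m_1=\mathrm{round}(T/\sigma)$ and $m_2=\mathrm{round}\big((T^2-NW)/\sigma^2\big)$.
> 4. Return $(m_2-m_1)/2$.

**Lemma 4.** *Given the core states, the ideal probes of a meter have two properties.*

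*(a) Their law depends only on $(L_1,L_2)$, and can be sampled from this pair in time polynomial in $R$.*

*(b) On these probes, Algorithm 1 returns $L_2$ with probability $1-O(1/R)$.*

*Proof.* The sets $X_i$ are independent, and the law of $X_i$ depends only on $\lambda_i$. Put $Y_j^*=|\{i:j\in X_i\}|$. Given the sets, each node of counter $j$ is an ideal probe independently with probability
$$\gamma_c\big(1-(1-\eta)^{Y_j^*}\big).$$
The numbers $Y_j^*$ do not change when slots are permuted, and slots of load 0 contribute nothing. This proves (a), since we can simulate $L_1$ pools of load 1 and $L_2$ pools of load 2.

For (b), first condition on the sets. The quantity rounded in line 1 has mean within $M^2\eta$ of $Y_j^*$ and variance at most $M/(\gamma_cN^2)$. By Chebyshev's inequality and a union bound, $Y_j=Y_j^*$ for all $j$ except with probability $O(M/N)$. It therefore suffices to analyze the remaining lines with $Y_j^*$ in place of $Y_j$. Then
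$$T=\sum_i|X_i|,\qquad W=2\sum_{i<i'}|X_i\cap X_{i'}|.$$

Now condition only on the sizes $|X_i|$. By Lemma 3, we may assume that they all satisfy (3). Then
$$\Big|\frac T\sigma-(L_1+2L_2)\Big|\le\frac1R,\qquad
\Big|\sum_i\frac{|X_i|^2}{\sigma^2}-(L_1+4L_2)\Big|\le\frac5R.\tag{4}$$

By the symmetry of the pools, the $X_i$ are independent uniform subsets of their given sizes. Each $|X_i\cap X_{i'}|$ is hypergeometric, with mean $|X_i||X_{i'}|/N$ and variance at most its mean.

These intersection sizes are pairwise independent. For disjoint pairs of slots this is clear. If two pairs share slot $i$, their intersection sizes are independent given $X_i$, with laws that do not depend on which set $X_i$ is. Hence
$$\mathbb EW=\frac{T^2-\sum_i|X_i|^2}{N},\qquad \operatorname{Var}W\le\frac{2T^2}{N}.$$

So $(T^2-NW)/\sigma^2$ has mean $\sum_i|X_i|^2/\sigma^2$. Since $T\le3R\sigma$, its variance is at most
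$$\frac{2NT^2}{\sigma^4}\le\frac{18R^2N}{\sigma^2}=\frac{18}{R}.$$
By (4) and Chebyshev's inequality, $m_1=L_1+2L_2$ and $m_2=L_1+4L_2$ with probability $1-O(1/R)$. ∎

### E. Masking

A meter reveals two integers. We add noise so that only the parity of $L_2$ remains informative.

**Lemma 5.** *In time polynomial in $|f|/\varepsilon$, one can construct a network $G_0$ containing the core of Lemma 1, with polynomial-time algorithms* Dec *and* $\mathrm{Sim}_0$, *such that for every value of $(x,r)$,*
$$\Pr\big(\mathrm{Dec}(Q_c)\ne f(x,r)\big)\le\varepsilon,\qquad Q_c\approx_\varepsilon\mathrm{Sim}_0(f(x,r)).$$

*Proof.* Let each of the $m$ polynomials of Lemma 1 have at most $k\ge1$ products. Put $B=\lceil(2mk/\varepsilon)^2\rceil$ and $R=C(k+3B)$, where $C$ is a large integer constant. For each polynomial $P$, attach a meter with these slots:

1. one slot naming $a,b$ for each product $z_az_b$ of $P$;
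2. for each of $B$ new fair leaves, one slot naming that leaf once;
3. for each of $B$ further fair leaves, two slots that each name that leaf twice.

Condition on the states $z$ of the original core. Let $a_1,a_2$ count the slots of the first kind with loads 1 and 2. Then $a_1+a_2\le k$ and $a_2\equiv P(z)\pmod2$. Moreover,
$$(L_1,L_2)=(a_1+U,\;a_2+2U'),$$
where $U,U'$ are independent $\mathrm{Bin}(B,1/2)$ variables.

Dec runs Algorithm 1 on every meter, reduces the results modulo 2, and recovers $f(x,r)$ by Lemma 1. By Lemmas 2 and 4(b), it errs with probability $O(m/R)$.

Shifting a $\mathrm{Bin}(B,1/2)$ variable by one changes its law, in total variation, by its largest point mass. That mass is at most $B^{-1/2}$. Shifting $U$ by $a_1$ and $U'$ by $\lfloor a_2/2\rfloor$ thus gives
$$(L_1,L_2)\approx_{k/\sqrt B}\big(U,\;P(z)+2U'\big),\tag{5}$$
where $P(z)$ is read as the integer 0 or 1.

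$\mathrm{Sim}_0$ samples the values of the polynomials from $f(x,r)$ by Lemma 1. For each meter it draws the right side of (5) and then samples ideal probes by Lemma 4(a). Given $z$, the ideal probes of different meters are independent. Including the error from Lemma 2, the total error is at most $mk/\sqrt B+O(m/R)$. For large $C$, both error bounds are at most $\varepsilon$. ∎

### F. Joint Probes

Point probes in $G_0$ could show which pool feeds a counter, and so break the symmetry between slots. We prevent this by replacing links with *bundles*. A bundle consists of $K$ internally disjoint paths of $\ell$ links between the same two ends. Its internal nodes are transshipment nodes, and each of its links fails with probability $q$. A bundle computes the tribes function, and the next lemma is a form of that function's noise sensitivity [9].

**Lemma 6.** *For every rational $p_e\in[0,1]$ and $\delta\in(0,1/2)$, one can efficiently construct a bundle of size $\delta^{-O(1)}$ with the following property. Let $b$ indicate that some path of the bundle is intact, and let $Z$ be its set of point probes. Then*
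$$(b,Z)\approx_{2\delta}(b^*,Z),$$
*where $b^*$ is Bernoulli$(p_e)$ and independent of $Z$.*

*Proof.* A path is intact with probability $\pi=(1-q)^\ell$, and contains no point probe with probability $\beta=(1-q\gamma_I)^\ell$. Choose the least $\ell\ge2$ for which $\kappa=\pi/\beta\le\delta^3$. Since $\gamma_I<1$, we have $\ell=O(\log(1/\delta))$.

Choose the least $K$ with
$$1-(1-\pi)^K\ge\min(p_e,1-\delta).$$
Then $K\pi\le\pi+\ln(1/\delta)\le1/\delta$, which gives the size bound. Adding a path raises $\Pr(b=1)$ by at most $\pi\le\delta$, so $|\Pr(b=1)-p_e|\le\delta$.

Let $H\sim\mathrm{Bin}(K,\beta)$ count the paths without a point probe. Given $Z$, each of these is intact independently with probability $\kappa$, and all other paths are broken. Thus $\Pr(b=0\mid Z)=(1-\kappa)^H$. This is a $\kappa$-Lipschitz function of the integer $H$, so its variance is at most
$$\kappa^2K\beta=\kappa K\pi\le\delta^2.$$
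The distance between the law of $(b,Z)$ and the product of its marginals is $\mathbb E|\Pr(b=0\mid Z)-\Pr(b=0)|\le\delta$. Changing the marginal of $b$ costs at most another $\delta$. ∎

*Proof of Theorem 1.* Build $G_0$ by Lemma 5 with error $\varepsilon/2$, and let the marked links fail with probability $q$. Replace each unmarked link by the bundle for its survival probability, with $\delta=\varepsilon/(4|E(G_0)|)$. The resulting network is uniform. Read returns the indicators $b$ of the bundles that replace the links for $r$.

Condition on $x$. Different bundles are independent. By Lemma 6, the bundle indicators and the unmarked point probes are jointly within $\varepsilon/2$ of an independent pair whose first member has the law of the unmarked link states of $G_0$. Both $r$ and $Q_c$ arise from $x$ and the indicators exactly as they arise from the link states in $G_0$.

Hence (1) holds with the same Dec. For (2), Sim runs $\mathrm{Sim}_0$ and independently lists each unmarked link as a point probe with probability $q\gamma_I$. ∎

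**Note:** If links that never fail are also allowed, the maximum degree can be reduced to three. Replace each node by a path of such links, and let one node of the path keep the original role.

## IV. Consequences

### A. Setup

We now consider algorithms that know the whole model and receive probes drawn from it. A *posterior sampler* takes an instance, a tolerance $\varepsilon$ and the probes. In time polynomial in the instance size and $1/\varepsilon$, it returns $(\hat o,\hat I)$ with
$$(\hat o,\hat I,Q_c,Q_I)\approx_\varepsilon(o,I,Q_c,Q_I).$$
This requirement allows it to fail completely on rare probe sets.

For guessing the state of one link, we compare with two baselines that ignore $Q_c$. Declaring every link failed has accuracy $q$. Declaring only the links of $Q_I$ failed has accuracy $1-q+q\gamma_I$.

### B. Results

**Theorem 2.** *Suppose some one-way function is computable in logarithmic space. For every $c>0$, there are uniform networks $G_n$ with $n$ marked links, constructible in time polynomial in $n$, such that:*

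*(a) For large $n$, some function of $Q_c$ equals $x$ with probability at least $1-n^{-c}$.*

*(b) For every polynomial-time algorithm, all large $n$ and every $i$, the probability of guessing $x_i$ from $(G_n,Q_c,Q_I)$ is at most*
$$\max\{q,\;1-q+q\gamma_I\}+n^{-c}.$$

*Proof.* By Fact 2, take an $\mathrm{NC}^0$ generator $g:\{0,1\}^d\to\{0,1\}^{d+1}$ with $n\le d\le n^{O(1)}$. The report has $n$ blocks for each $i$. If $x_i=1$, each of these blocks is $g$ applied to a fresh seed. If $x_i=0$, each is a fresh uniform string of length $d+1$. Every output bit depends on $O(1)$ bits of $(x,r)$, so the report has polynomial size. Apply Theorem 1 with $\varepsilon=n^{-\lceil c\rceil}/3$.

For (a), run Dec and declare $x_i=1$ exactly when all $n$ blocks for $i$ lie in the range of $g$. This range contains at most half of all strings. By (1) and (2), the error probability is at most $2\varepsilon+n2^{-n}$.

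For (b), first replace $Q$ by $\mathrm{Sim}(f(x,r^*))$. By (2), the success probability changes by at most $\varepsilon$. Next replace the pseudorandom blocks by uniform ones, one at a time. There are at most $n^2$ blocks, and the rest of the experiment takes polynomial time. The security of $g$ makes the total change negligible.

The only part of the input that now depends on $x_i$ is whether $e_i\in Q_I$. The best guess from this information succeeds with probability
$$q\gamma_I+\max\{q(1-\gamma_I),\,1-q\}=\max\{q,\,1-q+q\gamma_I\}.\qquad∎$$

For $q=1/2$ and $\gamma_I=0$, the probes determine all the marked states, yet efficient algorithms do essentially no better on them than a coin toss. The bound applies to every polynomial-time method, including the greedy algorithm of [1].

The next theorem shows that an assumption of this kind is needed. Here a *cubic map* is a vector of polynomials of degree at most 3 over $\mathbb F_2$.

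**Theorem 3.** *The following are equivalent.*

*(a) There is a posterior sampler for all instances, with arbitrary scenarios, failure probabilities and sampling rates.*

*(b) There is a posterior sampler for uniform networks.*

*(c) There is a randomized algorithm that, given any cubic map $f$, any $\varepsilon>0$, and $y=f(r)$ for uniform $r$, finds a preimage of $y$ with probability at least $1-\varepsilon$ in time polynomial in $|f|/\varepsilon$.*

*Proof.* Clearly (a) implies (b).

Assume (b). A cubic map has small branching programs, so apply Theorem 1 to it with no marked links. Let $\hat I$ be the sampler's output on genuine probes $Q$. By (1), $\mathrm{Dec}(Q_c)=f(\mathrm{Read}(I))$ except with probability $\varepsilon$. Since $(\hat I,Q)\approx_\varepsilon(I,Q)$, the same equation holds for $\hat I$ except with probability $2\varepsilon$. Thus
$$\Pr\big(f(\mathrm{Read}(\hat I))\ne f(\mathrm{Read}(I))\big)\le3\varepsilon.$$
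To invert $y$, run the sampler on $\mathrm{Sim}(y)$ and return $\mathrm{Read}(\hat I)$. By (2), this fails with probability at most $4\varepsilon$. Rescaling $\varepsilon$ gives (c).

Assume (c). Then every map $f$ given by branching programs can be inverted in the same sense. Given $y=f(w)$ with $w$ uniform, sample the cubic encoding $\hat y$ of Fact 1 and find a preimage $(w',\rho')$ of $\hat y$. Since $\hat y$ determines the value of $f$, we have $f(w')=y$.

Now take any instance. Round its probabilities to dyadic values so that the joint law of $(o,I,Q_c,Q_I)$ changes by at most $\varepsilon$. The tuple is then a function of a uniform string $\omega$ of polynomial length. By Fact 3, the map
$$\Phi(\omega)=(Q_c,Q_I)$$
is computable in logarithmic space from $\omega$ and the rounded instance. Fixing the instance yields branching programs for $\Phi$ in polynomial time.

Lemma 7 in the Appendix lets us sample a nearly uniform preimage of the observed probes. Return the scenario and failure set of that preimage. The total error is $O(\varepsilon)$, and rescaling gives (a). ∎

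The map $\Phi$ also provides a converse to Theorem 1: up to rounding, the probes of any network are themselves a report of polynomial size.

The inverse-polynomial errors in Theorems 1 and 2 cannot be made negligible, for the following reason.

**Proposition 1.** *Consider a single-scenario instance and a link $e$. Let $\tau$ be the total variation distance between the laws of $Q_c$ with $e$ surviving and with $e$ failed. Then $\mathbb E|Q_c|$ is larger by at least $\tau$ when $e$ survives.*

*Proof.* Use the same states for the other links and the same sampling coins in both cases. The two probe sets satisfy $Q_c^0\subseteq Q_c^1$. Hence $\tau\le\Pr(Q_c^0\ne Q_c^1)\le\mathbb E|Q_c^1|-\mathbb E|Q_c^0|$. ∎

When $q=1/2$, answering "survives" with probability $|Q_c|/|V_D|$ therefore has accuracy at least $1/2+\tau/(2|V_D|)$. So any link that the probes determine can be guessed efficiently with an inverse-polynomial advantage.

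Similarly, suppose a single-scenario network realizes $x_1+x_2\bmod 2$ with error $\varepsilon$, and let $\mu_x=\mathbb E(|Q_c|\mid x)$. Monotonicity, Proposition 1 and (1) give $\mu_{11}\ge\mu_{10}\ge\mu_{00}+1-2\varepsilon$. By (2), $\mu_{11}-\mu_{00}\le2\varepsilon|V_D|$. The network thus needs $\Omega(1/\varepsilon)$ demand nodes.

### C. Case Study

The experiments of [1] show that a few point probes can make connectivity probes much more useful. Theorem 1 gives an extreme instance of this effect. Take $q=1/2$ and
$$f(x)=(x_1+x_2,\;x_1+x_3,\;\dots,\;x_1+x_n)\bmod2.$$

The report is independent of each individual $x_i$. From $Q_c$ alone, no algorithm of any running time guesses a marked state with probability above $1/2+\varepsilon$. Even the case where all marked links fail looks almost the same as the case where none do.

One point probe on a marked link, together with the report, determines all of $x$. Joint probes therefore recover every marked state in polynomial time with probability at least $1-\varepsilon-(1-\gamma_I/2)^n$.

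## V. Related Work

**Critical Infrastructure Networks:** Adhikari et al. [10] infer failures from point probes using MDL. Rodríguez et al. [1] add connectivity probes and introduce the model studied here. Their hardness statement concerns an optimization objective on worst-case probes. Theorems 2 and 3 concern the true failures and the probes that the model itself generates.

**Epidemic Inference:** Mishra et al. [11] give recent approximation algorithms and worst-case hardness results for maximum-likelihood cascade reconstruction. Ghio et al. [12] give statistical-physics evidence of a hard phase when the seeds of a spreading process come from a neural-network prior. In an undirected independent cascade from one known seed, the final infected set has the law of the set of nodes connected to $s$. When all our meters are clean, the far end of $e_i$ belongs to this set exactly when $x_i=1$. Theorem 2 with $\gamma_I=0$ therefore also gives a gap for inferring unobserved infections.

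**Complexity of Bayesian Inference:** Impagliazzo and Luby [13] established the general link between sampling preimages and inverting functions. The closest hardness result is by Gupta et al. [14], who derive hardness of posterior sampling for diffusion priors from one-way functions. They hide a bit in the phase of a wide discretized distribution, which resembles our masking step. Their prior, however, is a neural network that can evaluate the function directly. Moitra et al. [15] relate inference on broadcast trees to circuit classes.

**Secure Computation and Percolation:** Our reduction begins with randomized encodings [2], [3]. A meter acts like an anonymous shuffle of its slots, and Bitansky et al. [16] prove that shuffling is universal for secure computation. Their parties compute their own messages, which network nodes cannot do. Estimating a second moment from collisions is standard [17]. Gladkov and Zimin [18] show that independent links cannot simulate even the connection pattern of one unreliable node of degree three or more. Theorem 1 shows that, despite such limits on connection patterns, the information in the probes can be any log-space report.

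## VI. Conclusions

We characterized what connectivity probes can reveal in networks of polynomial size: up to inverse-polynomial error and efficient recoding, they give exactly the log-space reports. Inference on typical disasters is consequently equivalent to inverting cubic maps. Under a standard assumption, some failures are determined by the probes and still cannot be found efficiently, at any fixed point-probe rate below one.

Our networks are artificial. They are far from planar, their size is a polynomial of high degree, and the marked links are a small fraction of all links. The results therefore do not predict poor performance on real utility networks. They show that a general guarantee must use more than independent failures and a correctly specified model. Whether planarity suffices for efficient posterior sampling remains open.

## Appendix

### A. From Inversion to Sampling

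The following argument is due to Impagliazzo and Luby [13]. We include it to check that it stays within branching programs.

**Lemma 7.** *Suppose all maps given by branching programs can be inverted in the sense of Theorem 3(c). Let $\Phi$ be such a map, and let $\omega\in\{0,1\}^d$ be uniform. From $\Phi(\omega)$ one can compute, in time polynomial in $|\Phi|/\varepsilon$, a string $\omega'$ with*
$$(\omega',\Phi(\omega))\approx_{4\varepsilon}(\omega,\Phi(\omega)).$$

*Proof.* We may assume $\varepsilon=2^{-c}$ for an integer $c\ge2$. For $1\le j\le d+c$, let $H$ be a uniform affine map from $\mathbb F_2^d$ to $\mathbb F_2^j$. The map
$$(\omega,H)\mapsto(\Phi(\omega),H,H(\omega))$$
has small branching programs. Take an inverter for it with failure probability at most $\varepsilon^2/(d+c)$.

Call $y$ *good* if, conditioned on $\Phi(\omega)=y$, each of these inverters fails with probability at most $\varepsilon$. By Markov's inequality, $\Phi(\omega)$ is good with probability at least $1-\varepsilon$. Fix a good $y$, and put $A=\Phi^{-1}(y)$ and $j_0=\lceil\log_2|A|\rceil+c$.

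A *trial at level $j$* draws $H$ and $v\in\mathbb F_2^j$ uniformly and runs the inverter on $(y,H,v)$. It succeeds if it obtains an element of $A$ that $H$ maps to $v$.

A trial returns any given $\omega\in A$ with probability at most $2^{-j}$. Conditioned on $H(\omega)=v$, the map $H$ is still uniform, so another element of $A$ maps to $v$ with probability at most $|A|2^{-j}$. For $j\ge j_0$, this is at most $\varepsilon$. Summing over $\omega\in A$ and using that $y$ is good, such a trial succeeds with probability at least
$$(1-2\varepsilon)\,|A|\,2^{-j}.$$
Conditioned on success, its output is therefore within $2\varepsilon$ of uniform on $A$. At level $j_0$, the success probability is at least $\varepsilon/4$.

Run $\lceil4\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ independent trials at each level, from $d+c$ downward. Return the first success, or an arbitrary string if there is none. Except with probability $\varepsilon$, the first success occurs at a level at least $j_0$. The three errors sum to at most $4\varepsilon$. ∎
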